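# The Optimal Accuracy–Group Robustness Frontier of Every VC Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu et al. (2023) derived the split of a training set among $K$ groups that best trades average risk against worst-group risk. Their theorem postulates a separate power law for each group, and its proof replaces the expected worst-group risk by the worst expected risk. We solve the problem without either step. For every VC class, we determine the minimax frontier risk in realizable learning, up to universal constants, from the ways in which shattered sets can spread over the groups. We then find an optimal allocation by exactly solving a program that contains the earlier theorem as a special case. In the worst case, the earlier rule loses a factor $\Theta(\sqrt K)$ in average risk and $\Theta(\log K)$ in worst-group risk. Up to logarithmic factors, the results extend to empirical risk minimization and to bounded label noise.

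## 1 Introduction

A data collector who can afford $n$ labels must decide how many to spend on each of $K$ groups. The choice limits both the average accuracy of the trained model and its accuracy on the group it serves worst.

**Accuracy–Group Robustness Frontier:** Let $\gamma_g>0$ be the prevalence of group $g$, and $R_g$ the risk on that group. Liu et al. (2023) score an allocation $\alpha$ by

$$\omega\,\mathbb E\sum_g\gamma_gR_g(\hat f)+(1-\omega)\,\mathbb E\max_gR_g(\hat f),\qquad \omega\in[0,1].\tag{1}$$

Following Rolf et al. (2021), who treated $\omega=1$, they assume that $\mathbb ER_g(\hat f)=c_g(\alpha_gn)^{-p}+\tau n^{-q}+\delta$. Their Theorem 1 gives

$$\alpha_g\propto(\gamma_gc_g\theta_g)^{1/(p+1)},\tag{2}$$

where $\theta_g\ge\omega$, with strict inequality only for the groups with the smallest values of $\gamma_gc_g^{-1/p}$.

**Goal:** *Given only the hypothesis class, what is the best attainable value of (1), and which allocation attains it?*

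**Challenges with a Postulated Scaling Law:** In the assumed law, the risk of a group does not depend on how the rest of the budget is divided. This fails when some groups share parameters. Moreover, a law for the means cannot determine $\mathbb E\max_gR_g$, and the proof of (2) optimizes $\max_g\mathbb ER_g$ instead. We show that each issue can cost an unbounded factor.

**Contributions:**

- **A derived scaling law.** We characterize the minimax value of (1) for every VC class, up to universal constants (Theorem 1). One learner attains it for all $\omega$.
- **Optimal allocation.** We find the optimal frontier and an allocation attaining it (Theorem 2). Rule (2) is the case of a single difficulty vector.
- **Noise and ERM.** We give bounds for every exponent $p\in[1/2,1]$, which also cover empirical risk minimization (ERM) on noiseless data (Theorem 3).
- **Sharp comparisons.** We solve the case of halfspaces explicitly and determine the worst-case loss of rule (2) at both ends of the frontier (Section 4).

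Appendix A discusses related work.

**Notation and Problem Setup.** The domain is a disjoint union $\mathcal X=\mathcal X_1\sqcup\dots\sqcup\mathcal X_K$ with $K\ge2$. This can always be arranged by appending the group label to the features. The class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ has finite VC dimension. An *instance* consists of distributions $P_g$ on $\mathcal X_g\times\{0,1\}$, and $R_g(f)=P_g(f(x)\ne y)$. It is *realizable* if some $f^*\in\mathcal F$ has zero risk on every group.

Given $\mathbf n=(n_1,\dots,n_K)$, a learner receives $n_g$ independent examples from each $P_g$. It knows $\mathcal F$ and $\gamma$, and may output any classifier. The symbols $\lesssim$ and $\asymp$ hide universal constants only. Logarithms are natural, and we make the usual measurability assumptions.

## 2 Method

### 2.1 Shattering Profiles

**Definition 1 (Shattering Profile).** A finite set $S\subseteq\mathcal X$ is *shattered with anchors* if there are points $a_g\in\mathcal X_g$ and labels $y_g$ such that $\{f\in\mathcal F:f(a_g)=y_g\text{ for all }g\}$ shatters $S$. Its *profile* is $(|S\cap\mathcal X_g|)_{g\le K}$. Let $\mathcal P$ be the set of these profiles, and put

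$$V(T)=\max_{d\in\mathcal P}\sum_{g\in T}d_g,\qquad D_g=V(\{g\}).$$

For an ordering $\pi$ of the groups, let $V_g^\pi$ be the value of $V$ on the set consisting of $g$ and its predecessors, and let

$$b_g^\pi=D_g+\log V_g^\pi .$$

The set $\mathcal P$ is finite and closed under decreasing coordinates. Anchors discount what can be learned from one example per group. We say that $\mathcal F$ has *fixed anchors* if each $\mathcal X_g$ contains a point on which all of $\mathcal F$ agrees. In that case Definition 1 is ordinary shattering. Throughout we assume $D_g\ge1$ for all $g$, the analogue of $c_g>0$.

The two terms of (1) will be governed by

$$A(\mathbf n)=\max_{d\in\mathcal P}\sum_g\gamma_g\min\Big\{1,\frac{d_g}{n_g}\Big\},\qquad W(\mathbf n)=\min\Big\{1,\ \min_\pi\max_g\frac{b_g^\pi}{n_g}\Big\}.$$

### 2.2 Combining a Joint and a Group-wise Learner

Suppose all $n_g\ge4$. Fix an ordering attaining the minimum in $W(\mathbf n)$, and drop the superscript $\pi$. From group $g$, take one example and three further disjoint blocks, each of size $m_g=\lfloor(n_g-1)/3\rfloor\ge n_g/6$.

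**Stage I (anchoring).** Let $\mathcal F_0$ consist of the members of $\mathcal F$ consistent with the $K$ single examples.

**Stage II (joint candidate).** Give every point of $\mathcal X_g$ the weight

$$w_g=\frac{\gamma_g}{n_gA(\mathbf n)}+\frac1{V_g^2}.$$

For a finite set $U$, the one-inclusion graph (Haussler et al., 1994) has vertex set $\mathcal F_0|_U$. Two vertices are adjacent if they differ at exactly one point, called the *direction* of the edge. An edge has the weight of its direction. For each $U$, fix an orientation minimizing the largest total weight leaving a vertex.

To predict at $x\in\mathcal X_g$, take the first blocks of all groups and replace the first example of group $g$ by the unlabelled point $x$. Let $U$ be the resulting set of points. If the remaining labels determine the label of $x$ within $\mathcal F_0$, output it. Otherwise the two consistent vertices form an edge, and we output the label given by its head.

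**Stage III (group-wise candidate).** For each $g$, run the optimal PAC learner of Hanneke (2016) for $\mathcal F_0|_{\mathcal X_g}$ on the second block of group $g$.

**Stage IV (validation).** On $\mathcal X_g$, keep the joint candidate unless the group-wise one makes strictly fewer mistakes on the third block.

**Proposition 1 (Simultaneous Guarantees).** *On every realizable instance, the resulting classifier $\hat f$ satisfies:*

*(I) (Average risk)* $\ \mathbb E\sum_g\gamma_gR_g(\hat f)\lesssim A(\mathbf n)$.

*(II) (Worst-group risk)* $\ \mathbb E\max_gR_g(\hat f)\lesssim W(\mathbf n)$.

The proof is in Appendix B. Its main point is that Stage IV multiplies the exponential tail of the group-wise candidate by the expected number of validation mistakes of the joint candidate. Shattered sets control the sum of these numbers over groups. A union bound therefore costs $\log V_g$, however many groups there are.

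## 3 Theoretical Analysis: Optimizing the Allocation without a Scaling Assumption

**Definition 2 (Minimax Frontier Risk).** $F_\omega(\mathbf n)$ is the infimum over learners of the supremum of (1) over realizable instances.

**Theorem 1 (Scaling Law of a VC Class).** *For every $\mathcal F$, $\gamma$, $\omega$, and every $\mathbf n$ with all $n_g\ge4$,*

$$F_\omega(\mathbf n)\asymp\omega A(\mathbf n)+(1-\omega)W(\mathbf n).$$

Thus a class has a *set* of difficulty vectors, and which one is worst depends on the allocation. The worst-group term has its own difficulty vector $b$.

**Optimizing the allocation.** Let $p>0$ and $b\in(0,\infty)^K$. Let $\mathcal C\subset[0,\infty)^K$ be compact and convex, and contain a strictly positive vector. For positive $\alpha$ in the probability simplex $\Delta$, put

$$J_\omega(\alpha)=\omega\max_{c\in\mathcal C}\sum_g\gamma_gc_g\alpha_g^{-p}+(1-\omega)\max_gb_g\alpha_g^{-p}.$$

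Define also

$$\Phi=\max_{d\in\operatorname{conv}\mathcal P}\Big(\sum_g\sqrt{\gamma_gd_g}\Big)^2,\qquad\Psi=\min_\pi\sum_gb_g^\pi .$$

**Theorem 2 (Optimal Allocation and Optimal Frontier).**

*(I) (Exact solution) We have*

$$\min_\alpha J_\omega(\alpha)=\max_{c\in\mathcal C,\ \mu\in\Delta}\Big(\sum_g\big(\omega\gamma_gc_g+(1-\omega)\mu_gb_g\big)^{1/(p+1)}\Big)^{p+1}.$$

*The minimizer $\alpha^\star$ is unique. If $(c^\star,\mu^\star)$ attains the maximum, then for some $s\ge0$,*

$$\alpha^\star_g\propto\big(\omega\gamma_gc^\star_g+(1-\omega)\mu^\star_gb_g\big)^{1/(p+1)}=\max\big\{(\omega\gamma_gc^\star_g)^{1/(p+1)},\ s\,b_g^{1/p}\big\}.\tag{3}$$

*(II) (Minimax optimality) For every $\mathcal F$, $\gamma$, $\omega$ and $n\ge8\Psi$,*

$$\min_{\sum_gn_g\le n}F_\omega(\mathbf n)\asymp\frac{\omega\Phi+(1-\omega)\Psi}{n}.$$

*This order is attained by $n_g=4+\lfloor\alpha_g^\star(n-4K)\rfloor$, where $\alpha^\star$ is given by (3) with $p=1$, $\mathcal C=\operatorname{conv}\mathcal P$, and $b=b^\pi$ for an ordering attaining $\Psi$.*

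By (3), the groups that are up-sampled for robustness are those with the smallest values of $\gamma_gc_g^\star b_g^{-1-1/p}$. Taking $\mathcal C=\{c\}$, $b=c$ and $\theta_g=\omega+(1-\omega)\mu_g^\star/\gamma_g$ recovers (2), together with its ordering of the groups.

**Label noise and other exponents.** Fix $p\in[1/2,1]$, $\beta=2-1/p$ and $B\ge2$. Consider instances whose Bayes classifier $f^*$ lies in $\mathcal F$, and whose excess risks $\mathcal E_g(f)=R_g(f)-R_g(f^*)$ satisfy the Bernstein condition

$$P_g(f\ne f^*)\le B\,\mathcal E_g(f)^\beta\qquad\text{for all }f\in\mathcal F\text{ and all }g.$$

Bounded noise gives $p=1$, and the condition is vacuous for $p=1/2$. Let $F_\omega^{(p)}(\mathbf n)$ be the minimax value of (1) over these instances, with $\mathcal E_g$ in place of $R_g$. When all groups have Bayes risk $\delta$, this replacement just subtracts $\delta$. Put

$$H_\omega(Q)=\omega\max_{d\in Q}\sum_g\gamma_g(d_g/n_g)^p+(1-\omega)\max_g(D_g/n_g)^p .$$

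**Theorem 3 (Noise and ERM).** *Suppose $\mathcal F$ has fixed anchors and $n_g\ge D_g$ for all $g$. With $n=\sum_gn_g$,*

$$H_\omega(\mathcal P)\lesssim F^{(p)}_\omega(\mathbf n)\lesssim B\log^3(n)\,H_\omega(\operatorname{conv}\mathcal P).$$

*The upper bound is attained by a learner with values in $\mathcal F$. On realizable instances, every $\gamma$-weighted ERM satisfies it with $p=1$ and $B=2$.*

For $p=1$ the two values of $H_\omega$ coincide for every class. For every $p$, they coincide when $\mathcal F$ is a product of one class per group, since $\mathcal P$ then has a largest element. Note that $H_\omega(\operatorname{conv}\mathcal P)=n^{-p}J_\omega(\mathbf n/n)$, where $b_g=D_g^p$ and $\mathcal C$ is the convex hull of the vectors $(d_g^p)_g$ with $d\in\operatorname{conv}\mathcal P$. So (3) minimizes this expression as well.

Theorems 1–3 are proved in Appendices C–E.

## 4 Examples

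### 4.1 Halfspaces with Shared Features

Let the features of group $g$ lie in a nonzero subspace $L_g\subseteq\mathbb R^N$, and let $\mathcal F$ consist of the classifiers $\mathbf 1\{\langle v,x\rangle>0\}$. The origin is a fixed anchor in each group.

**Corollary 1.** *Here $V(T)=\dim\sum_{g\in T}L_g$. Starting from $T_0=\emptyset$, let $T_j\supsetneq T_{j-1}$ minimize*

$$\rho_j=\frac{V(T_j)-V(T_{j-1})}{\sum_{g\in T_j\setminus T_{j-1}}\gamma_g},$$

*until all groups are used. At $\omega=1$, the allocation of Theorem 2(II) is $\alpha^\star_g\propto\gamma_g\sqrt{\rho_j}$ for $g\in T_j\setminus T_{j-1}$.*

*If each group has its own intercept coordinate, then also $H_\omega(\operatorname{conv}\mathcal P)\le2H_\omega(\mathcal P)$ for all $\omega$ and $p$.*

The square-root rule therefore applies between blocks of groups, while sampling within a block is proportional to prevalence.

The value $\Phi$ can be far below both standard bounds. These are $V(\{1,\dots,K\})$ for pooled learning and $(\sum_g\sqrt{\gamma_gD_g})^2$ for separate learning. For example, let all $D_g=D$. Let half the groups have independent subspaces and prevalence $K^{-2}$ each, and let the others share one further subspace and have equal prevalence. Both standard bounds are of order $KD$, whereas Cauchy–Schwarz gives $\Phi\le4D$.

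### 4.2 The Cost of the Postulated Law

The *loss factor* of an allocation $\alpha$ is the upper limit, as $n\to\infty$, of $F_\omega(\lfloor\alpha n\rfloor)$ divided by the optimum for budget $n$.

**Corollary 2.** *Apply rule (2) with the single-group rates, that is, $p=1$ and $c_g=D_g$. Its worst-case loss factor over classes and prevalences is $\Theta(\sqrt K)$ at $\omega=1$ and $\Theta(\log K)$ at $\omega=0$. The lower bound of order $\sqrt K$ holds for every choice of positive constants $c_g$ that does not depend on $\gamma$.*

Both corollaries are proved in Appendix F.

## 5 Conclusion

For realizable classification, shattering profiles determine the minimax frontier and an optimal allocation, up to universal constants. The earlier up-sampling rule survives once its fixed difficulties are replaced by a least favourable vector $c^\star$ and a separate worst-group vector $b$.

**Future Directions.** Like (2), our results concern allocations fixed in advance. The learner of Section 2 uses the group of the test point, and we make no claim about its running time. For $p<1$ and general classes, the two sides of Theorem 3 can differ polynomially in $K$. Appendix E shows that closing this gap requires more information than $\mathcal P$.

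## Appendix A: Related Work

**Allocating data.** Square-root rules go back to Neyman allocation in survey sampling. Rolf et al. (2021), Cai et al. (2022) and Liu et al. (2023) optimize allocations under models of the learning curves. Minimax analyses are available for particular problems, including linear regression with a weighted objective (Fallah et al., 2025), mean estimation from costly sources (Harding et al., 2026), and mixtures in high-dimensional regression (Wu et al., 2026). We know of no earlier characterization of (1) for arbitrary classes.

**Learning from several groups.** Collaborative PAC learning (Blum et al., 2017; Chen et al., 2018) studies worst-group error, mainly under adaptive sampling, with bounds in terms of $K$ and the overall VC dimension. Multi-group learning seeks a separate guarantee for each of many overlapping groups. In that setting Bergam et al. (2026) use one-inclusion graphs, and Sun et al. (2026) use a group-wise Bernstein condition. Theorem 1 instead gives matching bounds for each individual class and allocation.

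**Techniques.** Lemma 1 is a weighted form of the argument of Haussler et al. (1994) and Haussler (1995). The lower bounds adapt constructions of Ehrenfeucht et al. (1989) and Massart and Nédélec (2006). Appendix E uses offset symmetrization (Liang et al., 2015), and intersects sets of near-minimizers as in Hanneke and Kpotufe (2022). The chain in Corollary 1 is that of Fujishige (1980).

## Appendix B: Proof of Proposition 1

**Lemma 1.** *Let $U$ be a finite set with nonnegative weights. Suppose every set shattered by $\mathcal H\subseteq\{0,1\}^U$ has weight at most $M$. Then the one-inclusion graph of $\mathcal H$ has an orientation in which the edges leaving any vertex have total weight at most $2M$.*

*Proof.* Take a nonempty $\mathcal H'\subseteq\mathcal H$. Shifting at $x$ changes coordinate $x$ of each member from 1 to 0, unless the result is already present. This preserves cardinality and creates no new shattered set (Haussler, 1995). It also preserves the number of edges in direction $x$.

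For a direction $x'\ne x$, fix all coordinates other than $x,x'$. Let $I_j\subseteq\{0,1\}$ be the values at $x$ that occur with value $j$ at $x'$. There are $|I_0\cap I_1|$ edges in direction $x'$ before the shift, and $\min\{|I_0|,|I_1|\}$ after it. Hence the total edge weight does not decrease.

Repeated shifting ends in a downward closed family, which shatters the support of each of its members. Charging each edge to its upper endpoint bounds the total edge weight by $M|\mathcal H'|$. So the graph induced on any nonempty $\mathcal H'$ has a vertex of weighted degree at most $2M$. Starting from $\mathcal H$, orient the edges of such a vertex outward, delete it, and repeat. ∎

**Lemma 2.** *Two fixed classifiers have risks $r_1,r_2$. Select the second only if it makes strictly fewer mistakes on $m\ge1$ independent examples. The selected risk $r$ satisfies $\mathbb Er\le4r_1$ and, for $t\ge1/m$,*

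$$\Pr(r>t)\le mr_1\big(\mathbf 1\{r_2>t/4\}+e^{-mt/4}\big).$$

*Proof.* Let $Z_i$ be the loss of the first classifier minus that of the second on example $i$. Then $\phi=\mathbb E2^{Z_i}$ satisfies $1/2\le\phi\le1+r_1-r_2/2$. If the second is selected, some $Z_i$ equals 1 and the others have nonnegative sum. By a union bound and Markov's inequality, this has probability at most

$$mr_1\phi^{m-1}\le2mr_1e^{m(r_1-r_2/2)}.$$

If $r_2\ge4r_1$, it follows that $\mathbb Er\le r_1+2r_1\cdot mr_2e^{-mr_2/4}\le(1+8/e)r_1\le4r_1$. If $r_2<4r_1$, then $r\le4r_1$ always.

For the tail, first suppose $r_1\le t$. Then $r>t$ requires both $r_2>t$ and a mistake by the first classifier, which has probability at most $mr_1$.

Now suppose $r_1>t$, so that $mr_1\ge1$. The claim is trivial if $r_2>t/4$. Otherwise $r>t$ requires $\sum_iZ_i\le0$, which has probability at most $\mathbb E2^{-\sum_iZ_i}\le e^{m(r_2-r_1/2)}\le e^{-mt/4}$. ∎

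*Proof of Proposition 1.* Condition on Stage I throughout. Then $f^*\in\mathcal F_0$, and every set shattered by $\mathcal F_0$ has its profile in $\mathcal P$. Let $r_{1,g}$ and $r_{2,g}$ be the risks on group $g$ of the joint and group-wise candidates. They are independent, because they use different blocks.

*The joint candidate.* Let $U$ be as in Stage II, and let $S\subseteq U$ be shattered by $\mathcal F_0$. Since $|S\cap\mathcal X_g|\le n_g$, the first terms of the weights sum to at most 1 over $S$. List $S$ in the order of its groups. If the $k$-th point lies in group $g$, then $V_g\ge k$. So the second terms sum to at most $\sum_kk^{-2}<2$, and Lemma 1 applies with $M=3$.

Draw the test point from group $g$. After the replacement in Stage II, we have an array of independent points, $m_h$ of them from each group $h$. The law of this array does not depend on $g$.

Let $O\subseteq U$ be the set of directions of the edges leaving $f^*|_U$. A mistake requires that the test point occur only once in the array and belong to $O$. Permuting the entries of group $g$ changes neither $U$ nor $O$. Therefore $m_g\mathbb Er_{1,g}\le\mathbb E|O\cap\mathcal X_g|$.

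Multiplying by $w_g$ and summing gives $\sum_gw_gm_g\mathbb Er_{1,g}\le6$. In particular,

$$\sum_g\gamma_g\mathbb Er_{1,g}\le36A(\mathbf n),\qquad\sum_g\frac{m_g\mathbb Er_{1,g}}{V_g^2}\le6.\tag{4}$$

The first inequality and Lemma 2 prove (I).

*The worst group.* Hanneke (2016, proof of Theorem 2) shows the following for a class of VC dimension at most $D$, where $D\ge1$. Given $m$ realizable examples, his learner has risk at most $1800(D+\log(18/\eta))/(m+1)$ with probability at least $1-\eta$, for every $\eta\in(0,1)$. The learner does not depend on $\eta$. For classes with at most two members, any consistent choice satisfies this bound. Hence

$$\Pr(r_{2,g}>t/4)\le18e^{D_g-m_gt/7200}.$$

By Lemma 2 and independence, for $t\ge1/m_g$,

$$\Pr\big(R_g(\hat f)>t\big)\le19\,m_g\mathbb E[r_{1,g}]\,e^{D_g-m_gt/7200}.$$

Take $t=7200(2+s)\max_gb_g/m_g$ with $s\ge0$. Since $b_g\ge1$, the exponent is at most $D_g-(2+s)b_g\le-2\log V_g-s$. Summing over $g$ and using (4) gives

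$$\Pr\big(\max_gR_g(\hat f)>t\big)\le114e^{-s}.$$

Integrating over $s$, and using $m_g\ge n_g/6$ and $R_g\le1$, proves (II). ∎

## Appendix C: Proof of Theorem 1

The upper bound is Proposition 1. For the lower bound, fix any learner. Each instance below is supported on a set $S$ shattered with anchors, together with its anchors. The labels on $S$ are uniformly random, and all unassigned mass in a group goes to its anchor. The learner then errs with probability $1/2$ on each point of $S$ absent from the sample.

*Average risk.* Given $d\in\mathcal P$, take $S$ with profile $(\min\{d_g,n_g\})_g$. Give each of its points in group $g$ mass $1/(2n_g)$. Each is absent with probability at least $1/2$, so

$$\mathbb ER_g(\hat f)\ge\tfrac18\min\{1,d_g/n_g\}\quad\text{for all }g.\tag{5}$$

Thus some instance has expected average risk at least $A(\mathbf n)/8$.

*Worst-group risk.* Let $M$ be the supremum of $\mathbb E\max_gR_g(\hat f)$ over realizable instances. By (5), $M\ge\frac18\min\{1,D_h/n_h\}$ for every $h$.

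Order the groups by increasing sample size, and fix $g$. Take a set of size $V_g$ that is shattered with anchors and lies in $g$ and its predecessors. If one group $h$ contains at least $\sqrt{V_g}$ of its points, then

$$D_h/n_h\ge\sqrt{V_g}/n_g\ge(\log V_g)/n_g.$$

Otherwise the set meets $k\ge\sqrt{V_g}$ groups. Let $S$ keep one point from each of them, with mass

$$\epsilon=1-(k+1)^{-1/n_g}\ge\tfrac14\min\{1,(\log V_g)/n_g\}.$$

These points are absent independently, each with probability at least $1/(k+1)$. So at least one is absent with probability at least $1-(1+1/k)^{-k}\ge1/2$. The learner errs on the first absent point with probability $1/2$, whence $M\ge\epsilon/4$.

In both cases $M\ge\frac1{16}\min\{1,(\log V_g)/n_g\}$. Consequently $\min\{1,b_g/n_g\}\le24M$ for all $g$, and $M\ge W(\mathbf n)/24$. Altogether,

$$F_\omega(\mathbf n)\ge\max\{\omega A(\mathbf n)/8,\ (1-\omega)W(\mathbf n)/24\}.\qquad∎$$

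## Appendix D: Proof of Theorem 2

**(I)** Let $\mathcal Z$ be the compact convex set of vectors $z_g=\omega\gamma_gc_g+(1-\omega)\mu_gb_g$, with $c\in\mathcal C$ and $\mu\in\Delta$. Then $J_\omega(\alpha)=\max_{z\in\mathcal Z}\sum_gz_g\alpha_g^{-p}$.

Put $r=1/(p+1)$. Let $z^\star$ maximize $\sum_gz_g^r$ over $\mathcal Z$, with maximum $\Sigma$. All coordinates of $z^\star$ are positive, because $\mathcal Z$ contains a positive vector and $t^r$ has infinite slope at 0. First-order optimality gives

$$\sum_gz_g(z_g^\star)^{r-1}\le\Sigma\quad\text{for all }z\in\mathcal Z,$$

with equality at $z^\star$.

Set $\alpha_g^\star=(z_g^\star)^r/\Sigma$. Since $-pr=r-1$, the last display shows that $J_\omega(\alpha^\star)=\Sigma^{p+1}$, with the maximum over $\mathcal Z$ attained at $z^\star$. For any $\alpha$, Hölder's inequality gives

$$J_\omega(\alpha)\ge\sum_gz_g^\star\alpha_g^{-p}\ge\Sigma^{p+1},$$

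and the second inequality is strict unless $\alpha=\alpha^\star$.

It remains to prove the equality in (3). For $\omega=1$, take $s=0$. For $\omega<1$, take $s=\min_g(z_g^\star)^rb_g^{-1/p}$. Then $(z_g^\star)^r$ is at least both entries of the maximum in (3), and equals the first when $\mu_g^\star=0$. Since $z^\star$ attains $J_\omega(\alpha^\star)$, the vector $\mu^\star$ is supported on the groups maximizing $b_g(\alpha_g^\star)^{-p}$. For those groups $(z_g^\star)^r$ equals the second entry.

**(II)** By (I), $\min J_1=\Phi$. Also $J_0(b/\Psi)=\Psi$. The average of these two allocations is at least half of each in every coordinate, so

$$J_\omega(\alpha^\star)\le2\big(\omega\Phi+(1-\omega)\Psi\big).$$

As $n\ge8\Psi\ge8K$, the stated sample sizes satisfy $n_g\ge\alpha_g^\star n/2$ and sum to at most $n$. Theorem 1 gives $F_\omega(\mathbf n)\lesssim J_\omega(\alpha^\star)/n$.

Conversely, take any $\mathbf n$ with sum at most $n$, and put $n_g'=n_g+\lceil4b_g\rceil$. Then $n_g'\ge\max\{4,D_g\}$ and $\sum_gn_g'\le n+5\Psi\le2n$. A learner may discard data, so $F_\omega(\mathbf n)\ge F_\omega(\mathbf n')$. By Cauchy–Schwarz,

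$$A(\mathbf n')=\max_{d\in\operatorname{conv}\mathcal P}\sum_g\frac{\gamma_gd_g}{n_g'}\ge\frac{\Phi}{2n}.$$

For every ordering $\pi'$,

$$\max_g\frac{b_g^{\pi'}}{n_g'}\ge\frac{\sum_gb_g^{\pi'}}{\sum_gn_g'}\ge\frac{\Psi}{2n}.$$

Since $\Psi/(2n)<1$, we get $W(\mathbf n')\ge\Psi/(2n)$. Theorem 1 completes the proof. ∎

## Appendix E: Proof of Theorem 3

**Lower bound.** Take a shattered set with profile $d$. In each group with $d_g>0$, put $\epsilon_g=(d_g/n_g)^p\le1$ and $h_g=\epsilon_g^{1-\beta}/2$. Spread mass $\epsilon_g^\beta$ evenly over its $d_g$ points. Put all remaining mass on the fixed anchors, with noiseless labels. At each shattered point of group $g$, let $\Pr(y=1\mid x)=(1\pm h_g)/2$, with independent uniform signs.

For $f\in\mathcal F$, the disagreement $\kappa=P_g(f\ne f^*)$ is at most $\epsilon_g^\beta$. Hence $\kappa^{1-\beta}\le(2h_g)^\beta$. Since $\mathcal E_g(f)=\kappa h_g$, this gives $\kappa\le2\mathcal E_g(f)^\beta$, so the instance is admissible.

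Two sample laws that differ in one sign in group $g$ have KL divergence at most

$$n_g\frac{\epsilon_g^\beta}{d_g}\,h_g\log\frac{1+h_g}{1-h_g}\le\frac{n_g}{d_g}\epsilon_g^{2-\beta}=1.$$

By Pinsker's inequality, any learner gets each sign wrong with probability at least $(1-2^{-1/2})/2>1/7$. So $\mathbb E\mathcal E_g(\hat f)\ge\epsilon_g/14$ for all such $g$. Choosing $d$ to maximize either term of $H_\omega(\mathcal P)$ proves the lower bound.

**A pooled deviation bound.** For a set $T$ of groups, let $n_T=\sum_{g\in T}n_g$, and let $\hat R_T$ be the empirical risk on their pooled sample. Define

$$\mathcal E_T=\sum_{g\in T}\frac{n_g}{n_T}\mathcal E_g,\qquad\varepsilon_T=\frac{6V(T)\log n}{n_T}.$$

We claim that with probability at least $1-3n^{-3}$, every $f\in\mathcal F$ satisfies

$$\big|\hat R_T(f)-\hat R_T(f^*)-\mathcal E_T(f)\big|\le\tfrac12\mathcal E_T(f)+9B\varepsilon_T^p.\tag{6}$$

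This is trivial if $\varepsilon_T>1$, so assume otherwise. Let $Z_i=Z_i(f)\in\{-1,0,1\}$ be the loss of $f$ minus that of $f^*$ on pooled example $i$. Let $Z_i'$ be its counterpart on an independent copy of the sample, and let $\sigma_i$ be uniform signs. For $\lambda>0$, Jensen's inequality and symmetry give

$$\mathbb E\sup_fe^{\lambda\sum_i(Z_i-\mathbb EZ_i)-\lambda^2\sum_i(|Z_i|+\mathbb E|Z_i|)}\le\mathbb E\sup_fe^{\lambda\sum_i\sigma_i(Z_i-Z_i')-\lambda^2\sum_i(|Z_i|+|Z_i'|)}\le(2n+1)^{V(T)}.$$

For the last step, Sauer's lemma bounds the number of patterns on the double sample. Each pattern contributes at most 1 in expectation over the signs, because $(Z_i-Z_i')^2/2\le|Z_i|+|Z_i'|$.

Let $\hat\kappa$ and $\kappa$ be the averages of $|Z_i|$ and $\mathbb E|Z_i|$. By Markov's inequality, with probability at least $1-n^{-3}$,

$$\frac1{n_T}\sum_i(Z_i-\mathbb EZ_i)\le\lambda(\hat\kappa+\kappa)+\frac{\varepsilon_T}{\lambda}\quad\text{for all }f.$$

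The same argument applies to $-Z_i$ and to $|Z_i|$. For $|Z_i|$ with $\lambda=1/2$, it gives $\hat\kappa\le3\kappa+4\varepsilon_T$. So the left side of (6) is at most $4\lambda(\kappa+\varepsilon_T)+\varepsilon_T/\lambda$.

By concavity, $\kappa\le B\mathcal E_T^\beta$. Take $\lambda=\varepsilon_T^{1-p}/(8B)$, and note that

$$\varepsilon_T^{1-p}\mathcal E_T^\beta=(\varepsilon_T^p)^{1-\beta}\mathcal E_T^\beta\le\varepsilon_T^p+\mathcal E_T.$$

This proves (6).

**Choosing which groups to pool.** Let $H=H_1(\operatorname{conv}\mathcal P)\le1$ be attained at $d^\star$, which is strictly positive if $p<1$. Put

$$v_g=\gamma_g/n_g,\qquad z_g=d_g^\star/n_g\le1,\qquad u_g=v_gz_g^{p-1},$$

with $0^0=1$. First-order optimality gives $\sum_gu_gd_g\le H$ for all $d\in\mathcal P$. Since $\mathcal P$ contains the unit vectors, $v_g\le u_g\le H\le1$. In particular $H\ge\max_gv_g\ge1/n$.

The groups with $v_g<n^{-3}$ have total prevalence at most $n^{-2}\le H$. Partition the others into $O(\log^2n)$ cells, within each of which both $v_g$ and $u_g$ vary by a factor of at most 2. Let $\mathcal T$ consist of these cells and all singletons, so that $|\mathcal T|\le2n$.

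**The learner.** Output any $\hat f\in\mathcal F$ such that

$$\hat R_T(\hat f)\le\min_{f\in\mathcal F}\hat R_T(f)+9B\varepsilon_T^p\quad\text{for all }T\in\mathcal T,$$

or any member of $\mathcal F$ if none exists. On realizable data, every $\gamma$-weighted ERM makes no training mistake and so qualifies.

With probability at least $1-6n^{-2}$, (6) holds for all $T\in\mathcal T$. Then $f^*$ qualifies, and every qualifying $\hat f$ has $\mathcal E_T(\hat f)\le36B\varepsilon_T^p$. The singletons give the worst-group bound.

For a cell $T$, choose $g\in T$ minimizing $v_gz_g^p$. Then $V(T)\le2H/u_g$ and $n_Tv_gz_g^p\le H$. Therefore

$$\sum_{h\in T}\gamma_h\mathcal E_h(\hat f)\le2v_gn_T\mathcal E_T(\hat f)\lesssim B\log(n)\,v_gn_T^{1-p}\Big(\frac H{u_g}\Big)^p=B\log(n)\,H^p(n_Tv_gz_g^p)^{1-p}\le BH\log n.$$

Summing over cells gives the average-risk bound. The failure event contributes at most $6n^{-2}$, which is absorbed because $H_\omega(\operatorname{conv}\mathcal P)\ge1/n$. ∎

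**Both sides can be tight.** Let $\mathcal X_g=\{a_g,x_g\}$, $\gamma_g=1/K$, $n_g=m$ and $\omega=1$. The classes $\{0,\mathbf 1_{\{x_1,\dots,x_K\}}\}$ and $\{0,\mathbf 1_{\{x_1\}},\dots,\mathbf 1_{\{x_K\}}\}$ have the same $\mathcal P$, consisting of zero and the unit vectors.

For the first class, the lower-bound construction with one common sign and $\epsilon_g=(Km)^{-p}$ gives risk $\gtrsim(Km)^{-p}=H_1(\operatorname{conv}\mathcal P)$. For the second, $\hat f$ and $f^*$ differ on at most two groups. The singleton bounds then give risk $\lesssim B\log(n)\,m^{-p}/K=B\log(n)H_1(\mathcal P)$.

## Appendix F: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Homogeneous halfspaces shatter exactly the linearly independent families. Write $d(T)=\sum_{g\in T}d_g$. By Rado (1942), an independent family with $d_g$ vectors from each $L_g$ exists if and only if $d(T)\le\dim\sum_{g\in T}L_g$ for all $T$. The right side equals $V(T)$ and is submodular. By Edmonds (1970), the polytope $\{d\ge0:d(T)\le V(T)\text{ for all }T\}$ has integer vertices, so it equals $\operatorname{conv}\mathcal P$.

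We have $0<\rho_1\le\rho_2\le\cdots$, because the ratio of the candidate $T_{j+1}$ at step $j$ is a weighted average of $\rho_j$ and $\rho_{j+1}$. Let $j(g)$ be the step at which $g$ is added, and put $d^\star_g=\gamma_g\rho_{j(g)}$. For any $T$, minimality of $\rho_j$ and submodularity give

$$d^\star\big(T\cap(T_j\setminus T_{j-1})\big)\le V\big((T\cap T_j)\cup T_{j-1}\big)-V(T_{j-1})\le V(T\cap T_j)-V(T\cap T_{j-1}).$$

Summing over $j$ shows that $d^\star\in\operatorname{conv}\mathcal P$.

Every $d\in\operatorname{conv}\mathcal P$ satisfies $d(T_j)\le V(T_j)=d^\star(T_j)$. Summation by parts yields $\sum_g(d_g-d_g^\star)\rho_{j(g)}^{-1/2}\le0$. This is the first-order condition for $d^\star$ to maximize the concave function $\sum_g\sqrt{\gamma_gd_g}$. Formula (3) now gives the allocation.

With group-specific intercepts, $(1,\dots,1)\in\mathcal P$. For $d\in\operatorname{conv}\mathcal P$ we have $\lfloor d\rfloor\in\mathcal P$ and $d_g^p\le\lfloor d_g\rfloor^p+1$. This proves the last claim. ∎

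*Proof of Corollary 2.* By Theorems 1 and 2, the loss factors of $\alpha$ at $\omega=1$ and $\omega=0$ are of order

$$\frac1\Phi\max_{d\in\mathcal P}\sum_g\frac{\gamma_gd_g}{\alpha_g}\qquad\text{and}\qquad\frac1\Psi\min_\pi\max_g\frac{b_g^\pi}{\alpha_g},$$

respectively.

*Case $\omega=1$.* The rule gives $\alpha_g=\sqrt{\gamma_gD_g}/\sigma$, where $\sigma=\sum_g\sqrt{\gamma_gD_g}$. Since $d_g\le D_g$, we have $\sum_g\gamma_gd_g/\alpha_g\le\sigma\sqrt\Phi$. Since $(D_g/K)_g\in\operatorname{conv}\mathcal P$, we have $\sigma\le\sqrt{K\Phi}$. So the loss factor is $O(\sqrt K)$.

For the lower bound, take halfspaces with all $L_g=\mathbb R^D$, so that $\Phi=D$. Given any positive $c$, let group 1 have the smallest $c_g$. Set $\gamma_1=1/2$ and split the remaining mass evenly. Then $\alpha_1\le1/(1+\sqrt{K-1})\le K^{-1/2}$. The profile $(D,0,\dots,0)$ gives a loss factor $\Omega(\sqrt K)$.

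*Case $\omega=0$.* The rule gives $\alpha_g\propto D_g$. Ordering the groups by increasing $D_g$ gives $V_g\le KD_g$, and hence $b_g\le(2+\log K)D_g$. Since $\sum_gD_g\le\Psi$, the loss factor is $O(\log K)$.

For the lower bound, take independent subspaces with $D_1=\lceil K\log K\rceil$ and all other $D_g=1$. Then $\Psi\lesssim K\log K$. In any ordering, the last of the groups $2,\dots,K$ has $b_g\ge1+\log(K-1)$ and $\alpha_g\le1/(K\log K)$. So the loss factor is $\Omega(\log K)$. ∎
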